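\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{{\LARGE \bf A Short Optimality Proof for Wireless Network Control
with Privacy and Hybrid ARQ}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cross-layer algorithm of Sarikaya, Ercetin and Koksal for an
uplink that carries open and private traffic over i.i.d.\ block fading
channels with hybrid ARQ. Their theorem states that, with parameter $V$, the
algorithm comes within $B/V$ of the best utility allowed by a tightened privacy
constraint, with average data backlogs of order $V$. We prove it by one
telescoping sum and one comparison, made directly with an arbitrary competing
policy. No reduction to stationary policies and no strong duality is needed.
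With bounded admissions and powers and square-integrable rates, the utility
bound needs no slack in the constraints. The backlog bounds need slack in the
data queues only, under a condition weaker than that of the original proof. The
algorithm is the one that the original proof analyzes. Its printed flow control
rule lacks a term, and we show that the theorem is false without that term.
\end{abstract}

\section{Introduction}
\label{intro}

Information theoretic secrecy, which goes back to Wyner~\cite{Wyner}, protects
a message whatever the computing power of the eavesdropper. In a wireless
network it also constrains admission, scheduling and power control, since every
transmission is overheard by other nodes. Koksal, Ercetin and
Sarikaya~\cite{Koksal} treated this as a problem of network utility
maximization. In~\cite{SEK} the same authors added power control and hybrid ARQ
(HARQ). They replaced the privacy outage constraint by one that is additive over
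blocks, and gave an algorithm for the resulting problem. Their main theorem
bounds its utility and its private and open backlogs.

The proof in~\cite{SEK} follows the drift-plus-penalty
method~\cite{GNT,NeelyBook}, which builds on the quadratic drift argument of
Tassiulas and Ephremides~\cite{TE}. It assumes an optimal stationary policy that
meets every constraint strictly. The simplest general treatments that we know
avoid this assumption by first analyzing the optimum.
Neely~\cite[Sec.~II]{NeelySimple} forms the closed convex set of one-block
averages and quotes from~\cite{NeelyBook} that the problem is equivalent to a
program over this set. He then compares the algorithm with randomized stationary
policies and lets them tend to an optimal point. Huang and Neely~\cite{HN}, who
also allow Markov channels, bound the drift by the dual function. They control
that function through an exact duality theorem, proved by convexification and
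Carath\'eodory's theorem. The $O(V)$ backlog bounds in both works assume slack
in every queue.

In this paper, we prove the theorem of~\cite{SEK} with no analysis of the
optimum. For a fixed queue vector, the algorithm maximizes a one-block score.
Hence any policy, stationary or not, has an expected score no larger in each of
its blocks. Averaging this inequality and telescoping a square give all three
bounds. We do not need an optimal policy, a stationary policy, a rate region or
a Lagrange multiplier, and the proof quotes no result on queues or
optimization. We also write the five kinds of queue as one recursion, so that
the square is expanded only once.

The two tools are not ours. The telescoping square is the argument
of~\cite{TE,GNT}. The maximal score is the dual function used in~\cite{HN}, and
the comparison is weak duality. Nedi\'c and Ozdaglar~\cite{NO} and
Ribeiro~\cite{Ribeiro} combine these tools to compare dual subgradient methods
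with a static program. Our contribution is the shorter route obtained by
applying weak duality, with its slack term kept, to the policies themselves.

Section~\ref{sys_mod} gives the model and Section~\ref{prob_form} the
optimization problem. Section~\ref{dynamic_control} states the algorithm and the
theorem with its hypotheses. Section~\ref{numerical} works out examples, which
show that a slack hypothesis and a correction to the printed algorithm are both
needed. Section~\ref{conclusion} concludes. The whole proof consists of
Lemma~\ref{lem} and the Appendix.

\section{System Model}
\label{sys_mod}

We use the model of~\cite{SEK}, and shorten its superscript $p,e$ to $e$.

\noindent{\bf Network Model:} There are $n$ nodes and one base station. In each
block, node $j$ admits $A_j^p$ private and $A_j^o$ open bits. It also chooses an
auxiliary amount $A_j^e$, the bits meant to escape privacy outage. The triple
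lies in a compact convex set $\cA_j\subset\mathbb{R}_+^3$ that contains $0$ and
on which $A_j^p-A_j^e+A_j^o\geq0$. We write $A\in\cA=\prod_j\cA_j$ for the
vector of all admissions.

The scheduler sets at most one of the $2n$ indicators $I_j^p,I_j^o$ to $1$. It
also chooses the private and open powers $P_j,P_j^o\in[0,P_{\max}]$. An
\emph{action} $a$ consists of the admissions, the indicators and the powers.

\noindent{\bf Channel Model:} Let $h(k)$ be the vector of uplink gains in block
$k$, and $\hat h(k)$ its estimate. The pairs $(h(k),\hat h(k))$ are i.i.d. A
\emph{policy} chooses $a(k)$ from $\hat h(k)$, the past blocks and independent
randomness. Only the distributions of the cross gains $h_{ji}$ are known. The
rates are
\begin{gather*}
R_j=\log(1+P_jh_j),\qquad R_j^o=\log(1+P_j^oh_j),\\
R_{ji}=\log(1+P_jh_{ji}).
\end{gather*}
We assume that they have finite second moments at power $P_{\max}$. The analysis
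in~\cite{SEK} takes them to be bounded.

\noindent{\bf Coding:} Node $j$ uses HARQ with a Wyner code of fixed rates
$\hat R_j>\hat R_j^p>0$. The code enters the theorem only through the private
rate and the effective private rate,
\[
R_j^p=\frac{\hat R_j^p}{\hat R_j}R_j,\qquad
R_j^e=R_j^p-\frac{\hat R_j^p}{\hat R_j-\hat R_j^p}\sum_{i\neq j}\E{R_{ji}},
\]
where the expectation is over the cross gains at the chosen power. The rate
$R_j^e$ may be negative. In~\cite{SEK} it is obtained from Markov's inequality,
and the theorem concerns the tightened problem that it defines. We take that
problem as given.

\section{Problem Formulation}
\label{prob_form}

The utilities $U_j^p,U_j^o:\mathbb{R}_+\to\mathbb{R}$ are nondecreasing and
concave.\footnote{The value $-\infty$ at $0$ may also be allowed. The proof is
unchanged, provided that the comparison vector $x$ has finite utility.} The
aggregate utility and its largest value are
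\[
u(A)=\sum_{j=1}^n\left[U_j^p(A_j^e)+U_j^o(A_j^p-A_j^e+A_j^o)\right]
\]
and $\bar U=\sup_{\cA}u<\infty$.

Each node has five constraints. Each of them requires one entry of the column
$G$ below to have a nonpositive long-term mean. Here $\gamma_j\in[0,1]$ is the
tolerated outage fraction and $\alpha_j\geq0$ is the power budget. The last two
columns are used in Section~\ref{dynamic_control}.
\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\hline
Constraint & $G$ & Queue & $F$\\
\hline
private data & $A_j^p-I_j^pR_j^p$ & $Q_j^p$ & $A_j^p$\\
open data & $A_j^o-I_j^oR_j^o$ & $Q_j^o$ & $A_j^o$\\
effective rate & $A_j^e-I_j^pR_j^e$ & $Q_j^e$ & $A_j^e$\\
privacy & $(1-\gamma_j)A_j^p-A_j^e$ & $Z_j$ & $0$\\
power & $I_j^pP_j+I_j^oP_j^o-\alpha_j$ & $Y_j$ & $0$\\
\hline
\end{tabular}
\end{center}
Let $G(k),F(k)\in\mathbb{R}^{5n}$ collect these entries in block $k$.

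We say that a rate vector $x\in\cA$ has \emph{slack} $s\in\mathbb{R}_+^{5n}$ if
some policy that admits $x$ in every block satisfies, in each coordinate,
\begin{equation}
\limsup_{M\to\infty}\frac1M\sum_{m=0}^{M-1}\E{G(m)}\leq -s.
\label{slack}
\end{equation}
We call $x$ \emph{feasible} if this holds with $s=0$. The optimal utility is
\[
U^*=\sup\{u(x): x \text{ is feasible}\}.
\]
This is the tightened problem of~\cite{SEK}. Its objective and constraints
involve the admissions only through their mean $x$, so constant admissions lose
nothing. The schedule and the powers may depend on the past in any way.

\section{Dynamic Control}
\label{dynamic_control}

The algorithm keeps one queue for each constraint. The queues $Q_j^p,Q_j^o$ hold
data, and the others are virtual. In~\cite{SEK}, the first three queues of the
table are updated by $Q\mapsto[Q-S]^++A$, with service $S$ and arrival $A$. The
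last two are updated by $Q\mapsto[Q+G]^+$. Since $[Q-S]^++A=\max\{Q+A-S,A\}$,
the vector $\Theta(k)$ of all queues obeys
\begin{equation}
\Theta(k+1)=\max\{\Theta(k)+G(k),\,F(k)\}
\label{rec}
\end{equation}
in each coordinate. The initial vector $\Theta(0)\geq0$ is fixed.

Let $\tilde G(a,\hat h)$ be the conditional mean of $G$ for the action $a$,
given the estimate $\hat h$. Define $\tilde R_j^p,\tilde R_j^o,\tilde R_j^e$ in
the same way.

\noindent{\bf Control Algorithm:} Fix $V>0$. Each block has two steps, both
based on the current queues.
\begin{enumerate}
\item[\bf (1)] {\bf Flow control:} Node $j$ maximizes over $\cA_j$
\begin{align*}
&V\left[U_j^p(A_j^e)+U_j^o(A_j^p-A_j^e+A_j^o)\right]-Q_j^pA_j^p\\
&\quad-Q_j^oA_j^o-Q_j^eA_j^e-Z_j\left[(1-\gamma_j)A_j^p-A_j^e\right].
\end{align*}
\item[\bf (2)] {\bf Scheduling:} The indicators and powers maximize
\begin{align*}
&\sum_j I_j^p\left(Q_j^p\tilde R_j^p+Q_j^e\tilde R_j^e-Y_jP_j\right)\\
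&\quad+\sum_j I_j^o\left(Q_j^o\tilde R_j^o-Y_jP_j^o\right).
\end{align*}
\end{enumerate}
As the definition requires, the maxima are taken to be attained, with ties
broken measurably. Up to the term $\sum_j\alpha_jY_j$, which no action affects,
the two objectives add up to the \emph{score}
\begin{equation}
Vu(A)-\Theta(k)\cdot\tilde G(a,\hat h(k)).
\label{score}
\end{equation}
Thus the algorithm maximizes \eqref{score} over all actions.

This is the rule analyzed in the Appendix of~\cite{SEK}, namely the minimizer of
the drift bound there. The displays in the body of~\cite{SEK} differ from it in
three places. The indicator $I_j^o$ is misprinted in the power queue and is
missing from the weight of the open queue, and the flow control lacks the term
$-Q_j^eA_j^e$. Section~\ref{numerical} shows that this term is necessary.

\subsubsection{Optimality of Control Algorithm}

Admissions and powers are bounded, and the rates are square integrable. So there
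is a constant $B>0$, independent of $V$, such that
\[
\E{\|G(k)\|^2+\|F(k)\|^2}\leq2B
\]
for every policy and every $k$. By \eqref{rec} and induction, each $\Theta(k)$
is square integrable.

\begin{lemma}
\label{lem}
For every policy and every $N\geq1$,
\[
-\sum_{k=0}^{N-1}\E{\Theta(k)\cdot G(k)}\leq NB+\tfrac12\|\Theta(0)\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
Since $\max\{y,z\}^2\leq y^2+z^2$, recursion \eqref{rec} gives
$\|\Theta(k+1)\|^2\leq\|\Theta(k)+G(k)\|^2+\|F(k)\|^2$. Hence
\[
\E{\|\Theta(k+1)\|^2-\|\Theta(k)\|^2}\leq2\E{\Theta(k)\cdot G(k)}+2B.
\]
Sum over $k<N$ and use $\|\Theta(N)\|^2\geq0$.
\end{IEEEproof}

We can now state the theorem. The utility $u(A(k))$ of block $k$ is written
$\sum_j(U_j^p(k)+U_j^o(k))$ in~\cite{SEK}.

\begin{theorem}
\label{thm}
For every $V>0$, the control algorithm satisfies
\begin{equation}
\liminf_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E{u(A(k))}\geq U^*-\frac BV .
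\label{util}
\end{equation}
Suppose also that some $x\in\cA$ has slack $\delta_1>0$ in every private data
queue, $\delta_2>0$ in every open data queue and $0$ in the virtual queues, and
that either $u(x)=U^*$ or $U^*<\bar U$. Then there are
$\epsilon_1,\epsilon_2>0$, independent of $V$, such that
\begin{align}
\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\sum_{j=1}^n\E{Q_j^p(k)}
&\leq\frac{B+V(\bar U-U^*)}{\epsilon_1},\label{qp}\\
\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\sum_{j=1}^n\E{Q_j^o(k)}
&\leq\frac{B+V(\bar U-U^*)}{\epsilon_2}.\label{qo}
\end{align}
If $u(x)=U^*$, one may take $\epsilon_i=\delta_i$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Theorem~\ref{thm} contains Theorem~1 of~\cite{SEK}. The proof there assumes an
optimal $x^*$ with positive slack in every constraint, and its
$\epsilon_1,\epsilon_2$ are the slacks in the data queues. Taking $x=x^*$ gives
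the same three bounds with the same $\epsilon_1,\epsilon_2$.

That assumption in fact forces $U^*=\bar U$. For any $y\in\cA$ and small $t>0$,
the vector $(1-t)x^*+ty$ is then feasible, and concavity gives $u(y)\leq U^*$.

Theorem~\ref{thm} also applies when the constraints cost some utility, so that
$U^*<\bar U$. In that case it suffices that each node have $\alpha_j>0$, and
that $\tilde R_j^e>0$ at some power on a set of estimates of positive
probability. To see this, take $x=0$ and pick a node and a traffic type
uniformly at random. If the estimate lies in that node's set, transmit at that
power with a small fixed probability. The power budgets are met, and the three
mean service rates of every node are positive because
$R_j^o\geq R_j^p\geq R_j^e$ at equal powers.

\section{Numerical Results}
\label{numerical}

The following examples are computed exactly. Take $n=1$, drop the index $j$, and
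start from empty queues. Let
\[
\cA=\{0\leq A^e\leq A^p\leq1,\ 0\leq A^o\leq1\}.
\]
Let $\alpha=P_{\max}$, so that $Y\equiv0$. Let the channel be constant, with
rate $1$ at full power, and let $\hat R^p/\hat R=1/2$, so that $R^e=R^p=R/2$.
Take $U^p(y)=3y/2$ and $U^o(y)=y$.

\noindent{\bf The constants:} Here $\bar U=5/2$. Feasibility requires
$2x^p+x^o\leq1$, so $U^*=1$, which is attained by sending only open data.
Serving the private queue in two blocks out of three, and the open queue in the
third, gives $x=0$ the slacks $\delta_1=\delta_2=1/3$. The formula in the
Appendix yields $\epsilon_1=\epsilon_2=1/5$.

\noindent{\bf The missing term is needed:} Delete $-Q^eA^e$ from the flow
control, and let $V>3$. The coefficient of $A^e$ is now $V/2+Z>0$. Hence
$A^e=A^p$, $Z\equiv0$ and $Q^e\equiv Q^p$. The scheduler therefore serves the
longer of $Q^p$ and $Q^o$ at full power.

The node admits $A^p=1$ when $Q^p<3V/2$, and $A^p=0$ when $Q^p>3V/2$. It admits
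no open data when $Q^o>V$. Both queues are thus bounded, and from some block on
\[
Q^p\geq(3V-1)/2>V+1\geq Q^o .
\]
After that block only private data is served. The mean private and open
admission rates are then $1/2$ and $0$, and the mean utility is $3/4$ for every
$V>3$. So \eqref{util} fails for large $V$, whatever the constant $B$.

\noindent{\bf Some slack is needed:} Restore the term, set $h=0$, and take
$U^o(y)=\sqrt y$ and $U^p(y)=2\sqrt y$. Nothing is served, so $Q^p+Q^o$ is the
total amount admitted, and $Q^e,Z\leq Q^p$. Suppose that $Q^p+Q^o\leq C$ in all
blocks. Then $A(k)\to0$, so the maximum of the flow control objective tends to
$0$. But admitting only $\eta$ open bits gives at least $V\sqrt\eta-C\eta$,
which is positive for a small fixed $\eta$. This contradiction shows that
$Q^p+Q^o\to\infty$. Finite rates alone therefore do not imply
\eqref{qp}--\eqref{qo}.

\section{Conclusion}
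\label{conclusion}

We gave a self-contained proof of the utility and backlog bounds of~\cite{SEK}
for i.i.d.\ block fading and the tightened privacy constraint. Comparing the
algorithm with each block of an arbitrary policy makes it unnecessary to
describe the optimum. The utility bound then needs no slack, and the backlog
bounds need none in the virtual queues.

\appendix

We prove Theorem~\ref{thm}. For a fixed vector $q\in\mathbb{R}_+^{5n}$, let
\[
\Phi(q)=\E{\max_a\left\{Vu(A)-q\cdot\tilde G(a,\hat h)\right\}}
\]
be the expected maximal score in one block.

Let $x$ have slack $s$, and let $a'(m)$ and $G'(m)$ belong to a policy as in
\eqref{slack}. The action $a'(m)$ depends only on $\hat h(m)$ and on variables
independent of block $m$. Hence
$\mathbb{E}[G'(m)]=\mathbb{E}[\tilde G(a'(m),\hat h(m))]$. Since $a'(m)$ is a
candidate in the maximum,
\[
\Phi(q)\geq Vu(x)-q\cdot\E{G'(m)}\quad\text{for every } m.
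\]
Average over $m<M$ and let $M\to\infty$. By \eqref{slack},
\begin{equation}
\Phi(q)\geq Vu(x)+q\cdot s\quad\text{for all } q\geq0 .
\label{weak}
\end{equation}

The algorithm attains the maximum for $q=\Theta(k)$, and $\Theta(k)$ is
independent of $(h(k),\hat h(k))$. Conditioning on $\Theta(k)$ gives
\begin{equation}
\E{\Phi(\Theta(k))}=V\E{u(A(k))}-\E{\Theta(k)\cdot G(k)}.
\label{attain}
\end{equation}
Insert \eqref{weak} into \eqref{attain}, average over $k<N$, and apply
Lemma~\ref{lem}:
\begin{multline}
Vu(x)+\frac1N\sum_{k=0}^{N-1}s\cdot\E{\Theta(k)}\\
\leq\frac VN\sum_{k=0}^{N-1}\E{u(A(k))}+B+\frac{\|\Theta(0)\|^2}{2N}.
\label{main}
\end{multline}

For \eqref{util}, take $s=0$ in \eqref{main}, let $N\to\infty$, and take the
supremum over feasible $x$.

For the backlogs, take the $x$ of the hypothesis. Put $c=1$ if $u(x)=U^*$, and
$c=(\bar U-u(x))/(\bar U-U^*)$ otherwise. Since $x$ is feasible, $c\geq1$. Using
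$u(A(k))\leq\bar U$ in \eqref{main}, we get
\begin{multline*}
\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\sum_{j=1}^n
\E{\delta_1Q_j^p(k)+\delta_2Q_j^o(k)}\\
\leq B+V(\bar U-u(x))\leq c\left[B+V(\bar U-U^*)\right].
\end{multline*}
The queues are nonnegative, so \eqref{qp} and \eqref{qo} hold with
$\epsilon_i=\delta_i/c$.\hfill$\blacksquare$

\end{document}
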